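\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\lra}{\leftrightarrow}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[A Short Proof of the Factorization]{A Short Proof of the Factorization of the Partial Covariance in Singly-Connected Path Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pe\~na showed that the partial covariance of two variables in a singly-connected path diagram factorizes along the path that joins them. We give a short proof that deletes one node of the path at a time. It rests on one least squares identity, and it needs neither the separation criterion nor Wright's rule. The same induction covers paths with colliders, for which it yields a single product in place of a sum of products. The absence of Simpson's paradox can then be read off the signs of the factors.
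\end{abstract}

\maketitle

\section{Introduction}

A path diagram describes a linear structural equation model, in which every variable is a linear combination of its parents plus an error term. Each edge $e$ carries a weight $w_e$. For a directed edge, this is the coefficient of the parent in the equation of the child. For a bidirected edge, it is the covariance of the two error terms. Errors not joined by a bidirected edge are uncorrelated. The diagram is singly-connected if its edges form a tree, so that any two nodes $X$ and $Y$ are joined by exactly one path $\pi_{XY}$. The rule of \citet{Wright1921} writes the covariance $\sigma_{XY}$ as a product along this path, and \citet{Pena2023} obtained a factorization of the partial covariance $\sigma_{XY \cdot Z}$ for an arbitrary set of nodes $Z$. In this work, we prove his result with one lemma and one induction. The idea is to take the conditioning set apart together with the path: we remove a node that has no child on the path, record one factor for it, and are left with at most two uncorrelated diagrams of the same kind.

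The earlier proofs that we know of are the original one and its extension to some diagrams with undirected cycles \citep{Pena2020}. Both keep $X$ and $Y$ fixed, add the conditioning variables one by one, and obtain the independencies needed at each step from the separation criterion. The original proof has three lemmas for paths without colliders, a separate recursion for colliders, and a further induction for the sign. Our argument replaces all of these, although its ingredients are familiar. We keep Pe\~na's division of $Z$ into nodes above and below the path, a distinction that also appears in the comparisons of squared partial correlations by \citet{Chaudhuri2014}; see also \citet{ChaudhuriRichardson2003}. On a directed path, our induction step amounts to the prediction and update steps of the filter of \citet{Kalman1960}, and covariances between different times in that setting were computed by \citet{deJongMackinnon1988}. Replacing bidirected edges with latent parents is a standard device \citep{Sullivant2010}. What we add is the induction on paths of arbitrary orientation, and the product formula for colliders that comes with it.

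Section \ref{sec:nocolliders} fixes the notation and states Pe\~na's factorization. Section \ref{sec:colliders} states the more general formula that the induction proves. Section \ref{sec:Simpson} applies it to Simpson's paradox, and Section \ref{sec:discussion} comments on the scope of the argument. The proofs are in Appendix A. Appendix B recovers Pe\~na's sum for colliders.

\section{Paths without Colliders}\label{sec:nocolliders}

Throughout, the diagram is singly-connected, and the errors have mean zero and a positive definite covariance matrix. They need not be Gaussian. Let $r_T(A)$ be the residual of the least squares regression of a variable $A$ on a set of variables $T$. The partial covariance is
\[
\sigma_{AB \cdot T} = \cov(r_T(A), r_T(B)) = \cov(r_T(A), B),
\]
and the partial variance is $\sigma^2_{A \cdot T} = \sigma_{AA \cdot T}$. We allow $A \in T$, in which case $r_T(A)=0$. Write $TU$ for $T \cup U$. By the definition of a residual,
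\begin{equation}\label{eq:drop}
r_{TU}(A) = r_T(A) \quad \text{if and only if $r_T(A)$ is uncorrelated with $U$.}
\end{equation}
In particular, $U$ can be dropped if it is uncorrelated with $A$ and $T$.

A node of $\pi_{XY}$ receives zero, one or two arrowheads from the edges of $\pi_{XY}$. We call it a \emph{root}, a \emph{link} or a \emph{collider}, respectively. This applies to the end nodes too. Number the nodes of $\pi_{XY}$ as $X_1, \ldots, X_N$ in any way that puts parents before their children.

Deleting the nodes of $\pi_{XY}$ breaks the rest of the diagram into \emph{branches}, each attached to one node $X_i$ by one edge. A branch is \emph{below} $X_i$ if that edge is directed out of $X_i$, and \emph{above} $X_i$ otherwise. Given any set of nodes $Z$, let $Z^i$ consist of its members in the branches above $X_i$. Let $Z_i$ consist of its members in the branches below $X_i$, together with $X_i$ itself if $X_i \in Z$. These sets partition $Z$. Put $Z_{1:j}^{1:i} = Z_1 \cup \cdots \cup Z_j \cup Z^1 \cup \cdots \cup Z^i$ and
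\[
a_i = \sigma^2_{X_i \cdot Z_{1:i-1}^{1:i}}, \qquad b_i = \sigma^2_{X_i \cdot Z_{1:i}^{1:i}}.
\]
Thus, $a_i$ and $b_i$ are the partial variances of $X_i$ just before and just after $Z_i$ joins the conditioning set. We have $a_i>0$ and $0 \leq b_i \leq a_i$.

\begin{theorem}[Pe\~na]\label{the:main}
Let $\pi_{XY}$ have no colliders. If it has a root, which is then $X_1$, we have
\[
\sigma_{XY \cdot Z} = \sigma_{XY} \, \frac{b_1}{\sigma^2_{X_1}} \prod_{i=2}^N \frac{b_i}{a_i}.
\]
If it has no root, we have
\[
\sigma_{XY \cdot Z} = \sigma_{XY} \prod_{i=1}^N \frac{b_i}{a_i}.
\]
\end{theorem}

These are Theorems 2 and 3 of \citet{Pena2023}, which are stated for one particular numbering and for $Z$ disjoint from the path. The following example, which he takes from \citet{Pearl2013}, shows the two moves in our proof.

\begin{example}\label{exa:chain}
Take the path $X \ra M \ra Y$ with weights $\alpha$ and $\beta$, and condition on a further child $W$ of $M$. First, we remove $Y$. Since $Y - \beta M$ is uncorrelated with $X$ and $W$, we have $\sigma_{XY \cdot W} = \beta \sigma_{XM \cdot W}$. Second, we remove $W$. Since $W$ is a multiple of $M$ plus unrelated noise, the coefficient of $M$ in the regression of $X$ is the same with and without $W$. That is,
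\[
\frac{\sigma_{XM \cdot W}}{\sigma^2_{M \cdot W}} = \frac{\sigma_{XM}}{\sigma^2_M}.
\]
Hence, $\sigma_{XY \cdot W} = \alpha \beta \sigma^2_X \, \sigma^2_{M \cdot W} / \sigma^2_M$. The variance ratio records that a regression coefficient has not changed.
\end{example}

\section{Paths with Colliders}\label{sec:colliders}

Colliders add only one short case to the induction. So, we prove the following statement, and obtain Theorem \ref{the:main} by comparing it with its instance $Z=\emptyset$. We allow $X=Y$, in which case the path consists of a single root.

\begin{theorem}\label{the:product}
For all nodes $X$ and $Y$ and every set of nodes $Z$,
\begin{equation}\label{eq:product}
\sigma_{XY \cdot Z} = \prod_{e \in \pi_{XY}} w_e \, \prod_{i=1}^N f_i,
\end{equation}
where the first product is over the edges of the path, and
\[
f_i =
\begin{cases}
b_i & \text{if $X_i$ is a root,}\\
b_i/a_i & \text{if $X_i$ is a link,}\\
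(b_i-a_i)/a_i^2 & \text{if $X_i$ is a collider.}
\end{cases}
\]
\end{theorem}

For $Z=\emptyset$, this is Wright's rule on a tree. For a path with colliders, \citet[Theorem 9]{Pena2023} obtains a sum with one term for each way of opening the colliders. Equation \ref{eq:product} always has a single term.

\begin{example}\label{exa:collider}
Example 10 of \citet{Pena2023} has the path $X \ra C \lra C' \la Y$, say with weights $\alpha$, $\omega$ and $\beta$, and the further edges $C \ra W_1$, $C \ra W_2$ and $A \ra W_1 \ra B$. The conditioning set is $Z=\{C',W_1,W_2,A,B\}$. With the nodes in the order $X,Y,C',C$, Theorem \ref{the:product} gives
\[
\sigma_{XY \cdot Z} = \alpha \omega \beta \cdot \sigma^2_X \cdot \sigma^2_Y \cdot \frac{-1}{\sigma^2_{C'}} \cdot \frac{\sigma^2_{C \cdot Z} - \sigma^2_{C \cdot C'}}{(\sigma^2_{C \cdot C'})^2}.
\]
\end{example}

\section{Simpson's Paradox}\label{sec:Simpson}

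Simpson's paradox occurs when conditioning reverses the sign of the regression coefficient $\sigma_{XY \cdot Z}/\sigma^2_{X \cdot Z}$. Equation \ref{eq:product} excludes this at once. The weights do not depend on $Z$, the factors of roots and links are never negative, and those of colliders are never positive.

We can also tell when the product vanishes. Recall that $\pi_{XY}$ is \emph{$Z$-open} if $Z$ contains none of its roots and links and, for each collider, $Z$ contains the collider or one of its descendants. Otherwise, the path is \emph{$Z$-closed}.

\begin{corollary}\label{cor:sign}
If $\pi_{XY}$ is $Z$-closed, then $\sigma_{XY \cdot Z}=0$. If it is $Z$-open and has $k$ colliders, and no edge of the diagram has weight zero, then
\[
\sign(\sigma_{XY \cdot Z}) = (-1)^k \prod_{e \in \pi_{XY}} \sign(w_e).
\]
\end{corollary}

In particular, all the sets that open the path give the same sign.\footnote{Zero weights must be excluded for this equality, because a descendant attached to a collider by an edge of weight zero opens it only nominally. The absence of a strict reversal holds for all weights.} This is Theorem 11 of \citet{Pena2023}, who credits \citet{Ong2014} with the case where only descendants of colliders are conditioned on.

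\section{Discussion}\label{sec:discussion}

We have derived the factorization of the partial covariance, its version for colliders and its sign from one induction. The only fact about conditioning that the induction needs, besides Equation \ref{eq:drop}, is the effect of noisy measurements of a single variable. Wright's rule and the separation criterion for two nodes in a tree come out as consequences. Single-connectedness matters because cutting an edge must split the diagram in two. We have not addressed the diagrams with undirected cycles studied by \citet{Pena2020}.

\section*{Appendix A: Proofs of Sections \ref{sec:nocolliders}--\ref{sec:Simpson}}

The following lemma is a least squares form of the law of total covariance. Lemmas 5 and 6 of \citet{Pena2020} are closely related special cases.

\begin{lemma}\label{lem:update}
Let $X$, $Y$ and $S$ be variables, not necessarily distinct, and let $T$ and $W$ be sets of variables. Suppose that each member of $W$ is a multiple of $S$ plus a term uncorrelated with $X$, $Y$, $S$ and $T$. If $a=\sigma^2_{S \cdot T}>0$ and $b=\sigma^2_{S \cdot TW}$, then
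\[
\sigma_{XY \cdot TW} = \sigma_{XY \cdot T} + \frac{b-a}{a^2} \, \sigma_{XS \cdot T} \, \sigma_{YS \cdot T}.
\]
\end{lemma}

\begin{proof}
Regress $X$ and $Y$ on $T \cup \{S\}$. The coefficients of $S$ are $p=\sigma_{XS \cdot T}/a$ and $q=\sigma_{YS \cdot T}/a$. The residuals $X'$ and $Y'$ are uncorrelated with $S$ and $T$. Being linear combinations of $X$, $Y$, $S$ and $T$, they are then uncorrelated with $W$ too. So, for both $U=T$ and $U=TW$, we have $r_U(X) = p \, r_U(S) + X'$ and $r_U(Y) = q \, r_U(S) + Y'$, whence
\[
\sigma_{XY \cdot U} = pq \, \sigma^2_{S \cdot U} + \cov(X',Y').
\]
Subtract the equation for $T$ from the one for $TW$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:product}]
We may assume that all the edges are directed. Indeed, for fixed weights, both sides of Equation \ref{eq:product} are rational functions of the error variances, so it suffices to prove it when these are all large. We can then replace each edge $A \lra B$ of weight $\omega$ with $A \la L \ra B$, where $L$ is a new node of variance $1$ and the weights are $1$ and $\omega$, and lower the error variances of $A$ and $B$ by $1$ and $\omega^2$. The old nodes keep their covariances, their arrowheads and their sets $Z^i$ and $Z_i$. The new nodes on the path, numbered first, are roots with factor $1$. So, neither side of the equation changes.

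The errors are now uncorrelated, and we use induction on $N$. If $N=1$, both sides equal $b_1$. Let $N>1$, $S=X_N$ and $T=Z \setminus Z_N$, so that $a_N=\sigma^2_{S \cdot T}$ and $b_N=\sigma^2_{S \cdot Z}$. Since $S$ comes last, it has no child on the path. Hence, $T$ contains neither $S$ nor any descendant of $S$.

First, we remove $Z_N$. By the structural equations, a node in a branch below $S$ is a multiple of $S$ plus a combination of the errors of that branch. These errors enter no variable outside the branch. Thus, Lemma \ref{lem:update} applies with $W=Z_N$, and
\begin{equation}\label{eq:step}
\sigma_{XY \cdot Z} = \sigma_{XY \cdot T} + \frac{b_N-a_N}{a_N^2} \, \sigma_{XS \cdot T} \, \sigma_{YS \cdot T}.
\end{equation}

Next, we remove $S$. If $X \neq S$, the path from $X$ reaches $S$ by an edge $P \ra S$, say of weight $\beta$. Cut this edge, and let $H$ be the part containing $X$ and $P$. No edge points into $H$, so $H$ is a path diagram in its own right, whose variables are combinations of its own errors. These errors reach the rest of the diagram only through $P \ra S$. Therefore, $T \setminus H$ and $S-\beta P$ are uncorrelated with $H$. By Equation \ref{eq:drop},
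\begin{equation}\label{eq:cut}
r_T(X) = r_{Z \cap H}(X) \quad \text{and so} \quad \sigma_{XS \cdot T} = \beta \, \sigma_{XP \cdot Z \cap H}.
\end{equation}
For the same reason, $a_i$ and $b_i$ can be computed within $H$ for every $X_i$ in $H$. Such a node also receives the same arrowheads in $\pi_{XP}$ as in $\pi_{XY}$. The induction hypothesis for $H$ now gives $\sigma_{XS \cdot T}=F_X$, where $F_X$ is the product of all the weights and node factors of $\pi_{XY}$ on the $X$ side of $S$. Likewise, $\sigma_{YS \cdot T}=F_Y$ if $Y \neq S$. It remains to substitute in Equation \ref{eq:step}.
\begin{itemize}
\item If $S$ is an end node, say $S=Y$, then it is a link. We have $\sigma_{XY \cdot T}=F_X$ and $\sigma_{YS \cdot T}=a_N$, so $\sigma_{XY \cdot Z} = F_X \, b_N/a_N$.

\item Otherwise, $S$ is a collider. By Equation \ref{eq:cut}, $r_T(X)$ and $r_T(Y)$ involve disjoint sets of errors. So, $\sigma_{XY \cdot T}=0$ and $\sigma_{XY \cdot Z} = F_X F_Y (b_N-a_N)/a_N^2$.
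\end{itemize}
In both cases, this is Equation \ref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
For $Z=\emptyset$, we have $a_i=b_i=\sigma^2_{X_i}$. So, Equation \ref{eq:product} gives $\sigma_{XY} = \sigma^2_{X_1} \prod_e w_e$ if there is a root, and $\sigma_{XY} = \prod_e w_e$ otherwise. Use this to eliminate $\prod_e w_e$ from Equation \ref{eq:product} for the given $Z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
The factor of a root or link is zero if the node is in $Z$, and positive otherwise. Let $X_i$ be a collider and $T=Z_{1:i-1}^{1:i}$. Each $V \in Z_i$ equals $c_V X_i$ plus a term uncorrelated with $X_i$ and $T$. Here, $c_V$ is the product of the weights on the directed path from $X_i$ to $V$, taken to be $1$ if $V=X_i$ and $0$ if there is no such path. Hence, $\sigma_{X_i V \cdot T}=c_V a_i$. By Equation \ref{eq:drop}, $b_i<a_i$ if some $c_V$ is nonzero, and $b_i=a_i$ otherwise. The factor $f_i$ is negative in the first case and zero in the second. Both claims now follow from Equation \ref{eq:product}.
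\end{proof}

\section*{Appendix B: The Sum over Openers}

Nothing above depends on this appendix. We include it to show that the form in which \citet[Theorem 9]{Pena2023} states his result for colliders also follows. The telescoping argument is his, with Corollary \ref{cor:sign} in place of the separation criterion.

Let $C$ be a collider of $\pi_{XY}$. An \emph{opener} for $C$ is a conditioned node $W$ that is reached from $C$ by a directed path, possibly of length zero, with no other conditioned node on it. Let $W_1,\ldots,W_n$ be distinct nodes, each equal to $C$ or a descendant of $C$. Let $D^i$ be a set of nodes joined to parents or spouses (neighbours along bidirected edges) of $W_i$ by paths that avoid $\pi_{XY}$ and $\pi_{CW_i}$. Let $D_i$ be a set of nodes joined to children of $W_i$ by paths that avoid $W_i$. Starting from a set of nodes $T_0$, put
\[
U_i = T_{i-1} \cup D^i, \qquad T_i = U_i \cup \{W_i\} \cup D_i.
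\]

\begin{corollary}[Pe\~na]
Suppose that $\pi_{XY}$ is $T_0$-closed and $T_n$-open, and that $W_1,\ldots,W_n$ are openers for $C$ given $T_n$. Then,
\[
\sigma_{XY \cdot T_n} = - \sum_{i=1}^n \frac{\sigma_{XW_i \cdot U_i} \, \sigma_{W_iY \cdot U_i}}{\sigma^2_{W_i \cdot U_i}}.
\]
\end{corollary}

\begin{proof}
Each node added to $T_0$ is $C$ or lies in a branch at $C$, so it opens no other collider. Hence, $T_0$ contains neither $C$ nor a descendant of $C$. Since no opener lies on the path from $C$ to another, $T_{i-1}$ contains neither $W_i$ nor a descendant of $W_i$.

Start from $\sigma_{XY \cdot T_0}=0$, and add $D^i$, $W_i$ and $D_i$ in turn. The path from $X$ to a node of $D^i$ is closed by the collider $W_i$. So, adding $D^i$ leaves the residual of $X$ unchanged, by Corollary \ref{cor:sign} and Equation \ref{eq:drop}. Adding $W_i$ subtracts the $i$-th term of the sum, by Lemma \ref{lem:update} with $S=W_i$ and $W=\{W_i\}$. After that, the path from $X$ to a node of $D_i$ is closed by the link $W_i$, so adding $D_i$ changes nothing.
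\end{proof}

\end{document}
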